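\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,longtable}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\Relu}{\mathrm{R}}
\newcommand{\Rh}{\widehat{\mathrm{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Batch Normalization Does Not Orthogonalize\\ Deep Randomly Initialized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
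\maketitle

\begin{abstract}
What does batch normalization do to the geometry of a dataset in a very deep, randomly initialized network? The accepted answer, proved for linear networks and observed for ReLU networks, is that it makes the inputs orthogonal. We show that for ReLU this answer is false, even at infinite width, and we identify the geometry that appears instead. For a large batch of standard Gaussian inputs in dimension $d$, the representation stays white for $(\tau_*+o(1))d^{1/3}$ layers, where $\tau_*\approx6.86$. A vanishing fraction of the inputs then takes over almost all of the variance. At every depth beyond $O(d^{1/3})$, a typical pair of inputs has cosine similarity $\rho_*+o(1)$, for an explicit constant $\rho_*\approx0.52$. The same constant appears for finite batches in convolutional networks, starting from orthogonal inputs of almost equal lengths. In contrast, filters whose weights sum to zero orthogonalize every pair of inputs that the first layer distinguishes.
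\end{abstract}

\section{Introduction}

Before training, a neural network is a random map, and the geometry that this map gives to the data is where optimization starts. The basic descriptor of this geometry is the \emph{cosine similarity} $\rho$ between the representations of two inputs. A wide ReLU layer of a fully connected network (FNN) with i.i.d.\ Gaussian weights turns $\rho$ into
\begin{equation}\label{eq:dual}
\Rh(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}
\end{equation}
\citep{cho,daniely}. Iterating this map sends every similarity to $1$, so the dataset collapses.

\citet{nachum} determined how a layer of a convolutional network (CNN) contracts similarities. They ended with the observation that two modifications reverse the collapse and make the pre-activations of different inputs orthogonal in deep layers. One is batch normalization (BN) \citep{ioffe}. The other is to condition every filter on having zero sum. They asked for an explanation of this effect, and of why the two modifications share it. The first thing to settle is the following.

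\emph{Does batch normalization really make the inputs of a deep random ReLU network orthogonal? If not, what is the limiting geometry?}

A short computation gives reason for doubt. Take a large batch of orthogonal inputs of mean length $1$. The ReLU adds to each input a common component, proportional to \emph{its own} length. BN subtracts the same component, in an amount proportional to the \emph{mean} length. Up to a common factor, a length $\ell$ therefore becomes
\begin{equation}\label{eq:J}
J(\ell)=\sqrt{\ell^2+\frac{(\ell-1)^2}{\pi-1}}\;.
\end{equation}
Since $J'(1)=1$, a linear analysis detects no instability. Nevertheless, an input that is slightly too long grows, at first slowly and then exponentially. Once such inputs affect the batch variance, \eqref{eq:J} ceases to apply. This paper follows the non-linear dynamics from that point to infinite depth.

\subsection{Our Contribution}

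All our results concern the standard infinite-width limit, so none of the effects below is caused by finite-width noise.

Theorem~\ref{thm:main} describes the representation of standard Gaussian data under BN. There is a sharp threshold at depth $\tau_*d^{1/3}$. Below it the representation is white. Above it, a set of inputs of vanishing probability carries almost all of the variance, and one principal component carries a fraction $\rho_*$. After $O(d^{1/3})$ layers, typical pairs have similarity $\rho_*+o(1)$, and they keep it forever. So BN \emph{destroys} the near-orthogonality of the data, and the limit is neither collapsed nor orthogonal.

Theorem~\ref{thm:finite} exhibits the same limit for a finite batch, in FNNs and in CNNs with any filter size. The inputs are exactly orthogonal, and a few are slightly brighter than the others. In particular, the symmetric fixed point of the mean-field theory of BN is not a global attractor for ReLU, even among linearly independent inputs.

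Theorem~\ref{thm:zero} shows that zero-sum filters do orthogonalize. Thus the two modifications in the question of \citet{nachum} have different deep limits.

\subsection{Related Work}

The closest work is that of \citet{yang}, who derived the infinite-width recursion for BN. They analyzed its permutation-symmetric fixed point locally, and proved global convergence for the linear activation. In simulations they found symmetry-broken fixed points for rapidly growing activations. We use their Laplace-transform representation of the normalization.

\citet{dan20,dan21} proved that BN prevents rank collapse and, under a non-degeneracy assumption, orthogonalizes representations in linear networks. They gave experimental evidence for ReLU. \citet{meterez} treat linear networks with orthogonal weights. \citet{jou23a} bound the finite-width error for non-linear networks under an ergodicity assumption. \citet{labatie} observed numerically that the signal in deep BN networks develops heavy tails, which agrees with our results. We know of no earlier identification of the limit found here.

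If each input is centered separately, similarities in an FNN follow a scalar recursion, and orthogonalization is known \citep{agarwal,jou23b,jou24}. Theorem~\ref{thm:zero} is an elementary convolutional counterpart of these results. The mean-field recursion for CNNs appears in \citet{xiao}. We also use the fact that angles decay like $3\pi/L$ in plain ReLU networks of depth $L$; see \citet{hayou,jakub}.

\subsection{Notation}

\begin{longtable}{cp{.8\textwidth}}
$\Relu,\ \Rh$ & The ReLU and its dual activation \eqref{eq:dual}.\\[2pt]
$g,\ \xi$ & Independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$.\\[2pt]
$\mu[f],\ \mu[f;A]$ & The integral of $f$ against the data distribution $\mu$, and the integral over $A$.\\[2pt]
$|\cdot|,\ \|\cdot\|$ & The norm of a vector and the operator norm.\\[2pt]
$c,\ C$ & Positive constants, absolute unless stated otherwise, which may change from line to line.
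\end{longtable}

\section{Setting and Definitions}

An input is an $n\times n$ image with pixels in $\RR^d$. Convolutions are cyclic, with $r\times r$ filters and no biases. Either $2\le r\le n$, or $n=r=1$, which gives an FNN. Let $\Omega$ be the set of all pixels of all images in a batch, and let $\mu$ be uniform on $\Omega$. Define the patch averages
\[
(\cA s)(i)=r^{-2}\sum_{a}s(i+a),\qquad (\cA K)(i,j)=r^{-2}\sum_aK(i+a,j+a),
\]
where $a\in\{0,\dots,r-1\}^2$ shifts a pixel within its image. As the number of channels tends to infinity, each channel of pre-activations at depth $l$ becomes a centered Gaussian field $h$ on $\Omega$. We denote its covariance by $\Sigma_l$.

\begin{definition}[BN recursion; \citealp{yang}]\label{def:bn}
With $x_i$ denoting the input pixels, let $\Sigma_0=\cA[\ip{x_i}{x_j}]$ and
\[
\Sigma_{l+1}=\cA\big[\E\,\Relu(u_i)\Relu(u_j)\big],\qquad
u=\frac{h-\mu[h]}{\sqrt{\mu[(h-\mu[h])^2]}},\qquad h\sim\mathcal N(0,\Sigma_l).
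\]
\end{definition}

For $n=r=1$ this makes sense for any non-degenerate distribution $\mu$ on $\Omega=\RR^d$ with finite variance. That case is the large-batch limit (Lemma~\ref{lem:batch}).

A Gaussian filter conditioned on zero sum acts as an unconditioned filter on a patch whose mean entry has been removed. This gives the second recursion.

\begin{definition}[Zero-sum recursion]\label{def:zs}
Writing $\Sigma_l(i,j)=s_is_j\rho_{ij}$ with $s_i=\sqrt{\Sigma_l(i,i)}$, let
\[
\Sigma_{l+1}(i,j)=\frac{\pi\,\cA[s_is_j\Rh(\rho_{ij})]-(\cA s)_i(\cA s)_j}{\pi-1}.
\]
\end{definition}

The inner product of two images at depth $l$ is the sum of the covariances of their corresponding pixels, and $\rho_l(x,y)$ is the resulting cosine similarity. For BN we use the covariance of the centered field $h-\mu[h]$. We write $\lambda_l$ for the largest eigenvalue of this covariance on $L^2(\mu)$, divided by its trace.

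\begin{definition}[The constants]\label{def:const}
Let $v(u)=\Var\Relu(u+\xi)+\Var\Relu(-u+\xi)$, and let $t_*>0$ be the solution of
\begin{equation}\label{eq:tstar}
(1+t)\,\E\,\frac{v(\sqrt t\,g)}{1+tg^2}=1,
\end{equation}
which is unique by Lemma~\ref{lem:maps}. Put
\[
\rho_*=\frac{t_*}{1+t_*}\approx0.52,\qquad
\tau_*=3(\pi-1)^{2/3}\Big(\log\frac{\pi}{\pi-1}\Big)^{-1/3}\approx6.86 .
\]
\end{definition}

\section{Main Results}

The statements are collected here, and the appendices contain their proofs.

\subsection{Gaussian Inputs}

\begin{theorem}\label{thm:main}
Consider the BN recursion of an FNN with $\mu=\mathcal N(0,I_d)$, and let $x,y$ be independent samples from $\mu$. There is an absolute constant $K$ such that, for every $\epsilon>0$ and all $d\ge d_0(\epsilon)$, the following hold.
\begin{enumerate}
\item For all $L\le(\tau_*-\epsilon)d^{1/3}$, we have $\lambda_L\le\epsilon$ and $\E|\rho_L(x,y)|\le\epsilon$.
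\item For all $L\ge(\tau_*+\epsilon)d^{1/3}$, we have $|\lambda_L-\rho_*|\le\epsilon$. Moreover, a fixed set of inputs of probability at most $2e^{-cd^{1/5}}$ carries at least a fraction $1-\epsilon$ of the variance.
\item For all $L\ge Kd^{1/3}$,
\[
\E\,|\rho_L(x,y)-\rho_*|\le\epsilon .
\]
\end{enumerate}
\end{theorem}

There is no upper limit on the depth in items 2 and 3. At any given depth, the similarities are those of a large enough sampled batch.

\begin{lemma}\label{lem:batch}
Fix $d\ge3$ and $L$. Let $\rho^B_L$ be the similarity under the BN recursion for a batch of $B$ independent samples $x_i\sim\mathcal N(0,I_d)$. Then $B^{-2}\sum_{i,j}|\rho_L^B(x_i,x_j)-\rho_L(x_i,x_j)|\to0$ in probability as $B\to\infty$.
\end{lemma}

\begin{remark}\label{rem:after}
If similarities are measured after the division by the batch standard deviation, item 3 holds with $1-\E(1+t_*g^2)^{-1}\approx0.36$ in place of $\rho_*$.
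\end{remark}

\subsection{Finite Batches and CNNs}

\begin{theorem}\label{thm:finite}
For all $\delta,\epsilon>0$ there is $M_0$ with the following property. Take $B$ images whose $Bn^2$ pixels are pairwise orthogonal. Let the pixels have length $1+\delta$ in $m$ bright images and length $1$ in the others. If $mn^2\ge M_0$ and $B\ge M_0m$, then under the BN recursion, for all sufficiently large $L$,
\[
|\rho_L(x,y)-\rho_*|\le\epsilon
\]
for every two distinct images $x,y$ that are not bright. The bright images carry at least a fraction $1-\epsilon$ of the variance.
\end{theorem}

For large images one may take $m=1$. A single slightly brighter image then correlates all the others.

\subsection{Zero-Sum Filters}

\begin{theorem}\label{thm:zero}
Consider the zero-sum recursion from any initial covariance. If $x$ and $y$ have non-zero initial pre-activations and $\rho_0(x,y)<1$, then $\rho_L(x,y)\to0$ as $L\to\infty$.
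\end{theorem}

\section{Discussion}

\subsection{Where the Constant Comes From}

Split a representation into a shared part and a part individual to the input. A neuron multiplies the variance of the individual part by $v(u)$, where $u$ is the shared part of its pre-activation in units of the individual part. The function $v$ is smallest at $0$. Thus well-centered inputs lose against all others.

The long inputs are too rare to be centered by BN, so they win. They are then held in balance by the division by their own variance, and this balance is \eqref{eq:tstar}. Since the batch mean is zero, ordinary inputs acquire a small shared component in the opposite direction. Their individual parts shrink until both groups grow at the same rate. Because $v$ is even, this happens exactly when ordinary inputs have the same mutual similarity as the long ones.

Zero-sum filters escape this mechanism because they center each input in proportion to its own length.

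\subsection{Future Work}

Both BN theorems use a symmetry of the data to keep the individual parts high-dimensional. Theorem~\ref{thm:main} lets the batch size tend to infinity before the depth, while Theorem~\ref{thm:finite} takes the opposite order for a particular batch. We have not determined the infinite-depth limit for a generic finite batch, or the smallest batch size at which orthogonalization fails. We expect $\rho_*$ to be the large-batch limit for most continuous data distributions. The effects of residual connections and of training are also open.

\appendix

\section{One Layer}\label{app:one}

Appendices \ref{app:one}--\ref{app:main} concern FNNs. A prime on a quantity attached to a layer denotes its value at the next layer. Errors $o(1)$ tend to zero as $d\to\infty$, uniformly in the layer. Errors $o_\eta(1)$ tend to zero as $\eta\to0$ and $d\to\infty$.

Let $\psi(u)=\E|u+\xi|$ and $M(a,\sigma)=\sqrt2\,\E\,\Relu(a+\sigma\xi)$. Then $M$ is convex and homogeneous, and
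\[
M(u,1)=\frac{u+\psi(u)}{\sqrt2},\qquad v(u)=1+\frac{u^2-\psi(u)^2}{2},\qquad \psi=u\psi'+2\varphi .
\]

\begin{lemma}\label{lem:v}
The function $v$ is even and smooth, $v(0)=1-1/\pi$, $v''(0)>0$, and $1-v$ is positive and integrable. For $u>0$ we have $0<v'(u)=u-\psi\psi'(u)\le u/2$, and $v(u)/(1+u^2)$ is decreasing.
\end{lemma}

\begin{proof}
The first assertions follow from the formulas above. Let $u>0$. The derivative $v'$ is the covariance of $|u+\xi|$ and $\operatorname{sign}(u+\xi)$. It is positive because, given the sign $\pm$, the absolute value has density proportional to $e^{-y^2/2\pm uy}$. Next, $\psi\ge\max(\sqrt{2/\pi},u)$, and $\psi'=\PP(|\xi|\le u)\ge0.68\min(u,1)$. Hence $\psi\psi'\ge u/2$. Finally, the derivative of $v/(1+u^2)$ is a negative multiple of $u+\psi(\psi'-2u\varphi)$, and $\psi'\ge2u\varphi$.
\end{proof}

\paragraph{The tilted measure.}
Write the centered covariance as $\ip{X(x)}{X(y)}$, where $X$ maps $\Omega$ to a Hilbert space $H$ and $\mu[X]=0$. Let $\Gamma=\mu[X\otimes X]$. Let $w$ be a standard Gaussian process on $H$, and put
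\[
\nu^2=\mu[\ip wX^2],\qquad Z=\E\nu^{-2},\qquad d\tP=Z^{-1}\nu^{-2}\,d\PP .
\]
We will always have $Z<\infty$. Up to a scalar factor, which the next normalization removes, Definition~\ref{def:bn} says
\[
X'=Y-\bar Y,\qquad Y(x)=\sqrt2\,\Relu(\ip w{X(x)})\in H':=L^2(\tP),\qquad \bar Y=\mu[Y].
\]
Since $\nu^{-2}=\int_0^\infty e^{-s\nu^2}ds$, the measure $\tP$ is a mixture of centered Gaussians:
\begin{equation}\label{eq:mix}
\tP=\int\mathcal N\big(0,(I+2s\Gamma)^{-1}\big)\,\omega(ds),\qquad \omega(ds)\propto\det(I+2s\Gamma)^{-1/2}ds .
\end{equation}
In particular $\tP$ is symmetric, and absolute moments of $\ip wa$ are at most their standard Gaussian values. We have
\begin{equation}\label{eq:basic}
|Y|^2=\tE\ip wX^2\le|X|^2,\qquad |\bar Y|\le\mu[|X|],\qquad |X'|^2\ge|\bar Y|^2/2 .
\end{equation}
The last inequality holds because $\bar Y=\mu[|\ip wX|]/\sqrt2$ is even in $w$, while $Y(x)$ vanishes on a half-space.

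\paragraph{Shells.}
Assume that a compact group acts on $\Omega$ preserving $\mu$, that it acts orthogonally on $H$, and that $X$ is equivariant. This property passes to $X'$. We call the orbits \emph{shells}. Assume also that every non-trivial irreducible representation in $L^2$ of a shell has dimension at least $d$, where $d$ is large. For Gaussian data the group is $O(d)$ and the shells are spheres.

Write $X=p+z$, where $p$ is the average of $X$ over the shell. Then $p$ lies in the space $H_0$ of invariant vectors, and $z\perp H_0$. The quantities
\[
p,\qquad \sigma=|z|,\qquad q=|p|/\sigma,\qquad Q=|X|/\sigma=\sqrt{1+q^2}
\]
are constant on shells. Put $P=\mu[|p|^2]$ and $S=\mu[\sigma^2]$. The covariance of $z$ on a shell commutes with the group, so its non-zero eigenvalues have multiplicity at least $d$. Its norm is therefore at most $\sigma^2/d$. Consequently $\Gamma=\Gamma_0\oplus\Gamma_1$, with traces $P$ and $S$ and with $\|\Gamma_1\|\le S/d$. Also, independent points of two shells, possibly equal, satisfy
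\begin{equation}\label{eq:zz}
\E\ip z{\tilde z}^2\le\sigma^2\tilde\sigma^2/d .
\end{equation}

Given a unit vector $e\in H_0$, put $g=\ip we$. Let $\PP_t$ be the probability measure proportional to $(1+tg^2)^{-1}\PP$, with expectation $\E_t$. Define
\[
\Psi(p,\sigma)=\Big(M(\ip wp,\sigma),\ \sigma\sqrt{\tE\,v(\ip wp/\sigma)}\Big)\in H'\times\RR .
\]

\begin{lemma}\label{lem:step}
There is an absolute constant $K_0\ge10$ such that the following hold.
\begin{enumerate}
\item[(i)] $\Psi$ is homogeneous and $1$-Lipschitz, and
\[
p'+\bar Y=M(\ip wp,\sigma)+O(\sigma/\sqrt d),\qquad \sigma'^2/\sigma^2=\tE\,v(\ip wp/\sigma)+O(1/d).
\]
In particular $v(0)-C/d\le\sigma'^2/\sigma^2\le\E v(qg)+C/d\le v(0)+q^2+C/d$.
\item[(ii)] $|p'+\bar Y|^2\ge|Y|^2/\pi$ and $|\bar Y|\ge c\,\mu[\sigma]$.
\item[(iii)] If $P\le K_0S$, then
\[
\frac{\sigma'^2}{\sigma^2}\ge\max\Big\{v(0)+c\min(q^2,1),\,1-\frac CQ\Big\}-\frac Cd,\qquad
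\frac{|Y|^2}{|X|^2}\ge\max\Big\{c,\,1-\frac{C\|\Gamma\|}S\Big\}.
\]
\item[(iv)] Suppose that $P\le K_0S$ and $\mu[\dist(p,\RR e)^2]\le\eta^2S$ with $\eta\le1$. Then $P'\le K_0S'$, and $\tP$ is within $o_\eta(1)$ of $\PP_{P/S}$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^{-sS}\le\det(I+2s\Gamma_1)^{-1/2}\le(1+2sS/d)^{-d/2}$. The other factor in the density of $\omega$ is decreasing and at most $1$. Hence
\begin{equation}\label{eq:tight}
\int(sS)^2\,\omega(ds)\le C,\qquad \E\nu^{-4}=\int_0^\infty s\det(I+2s\Gamma)^{-1/2}ds\le C/S^2 .
\end{equation}

(i) The components of $\Psi$ are the conditional mean given $w$, and the norm of the fluctuation, of $\sqrt2\,\Relu(\ip wp+\sigma\xi)$. By the symmetry of $\tP$, this variable is a $1$-Lipschitz function of $(p,\sigma)$ in $L^2$. So $\Psi$ is $1$-Lipschitz.

Now condition on $s$ and on the restriction of $w$ to $H_0$, and put $a=\ip wp$. Then $\ip wz$ is Gaussian. Its standard deviation $\sigma_s$ is constant on the shell and satisfies $0\le\sigma-\sigma_s\le\sigma sS/d$. The shell average $p'+\bar Y$ of $Y$ has conditional mean $M(a,\sigma_s)$ and is $\sigma\sqrt{2/d}$-Lipschitz in the rest of $w$. By the Gaussian Poincar\'e inequality, its conditional variance is at most $2\sigma^2/d$. With \eqref{eq:tight}, this proves the first formula. It also gives
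\[
\sigma'^2=|Y|^2-|p'+\bar Y|^2=2\,\tE\Var_\xi\Relu(a+\sigma_s\xi)+O(\sigma^2/d).
\]
Replacing $\sigma_s$ by $\sigma$ costs $O(\sigma^2/d)$, and the symmetry of $a$ gives the second formula.

(ii) Given $s$, the mean of $Y$ is constant on the shell. It equals $\pi^{-1/2}$ times the root mean square of $Y$, which is at least $\sigma_s$. Apply Jensen's inequality and \eqref{eq:tight}.

(iii) Given $s$, the variance of $\ip wa$ is at least $|a|^2/(1+2s\|\Gamma\|)$. By Lemma~\ref{lem:v}, $\E v(qg)$ is increasing in $q$ and is at least $\max\{v(0)+c\min(q^2,1),1-C/q\}$. Integrate using \eqref{eq:tight}.

(iv) We have $P'+S'\le\mu[|Y|^2]=1/Z$ and $S'\ge S/2$. Jensen's inequality, conditionally on $g$, gives $Z\ge\E(Pg^2+2S)^{-1}\ge c/\sqrt{(P+S)S}$. Thus $P'/S'\le C\sqrt{1+P/S}$ with $C$ independent of $K_0$, and any large $K_0$ works. Finally, $\nu^2/S=1+(P/S)g^2+o_\eta(1)$ in $L^1(\PP)$. By \eqref{eq:tight}, $S/\nu^2$ is uniformly integrable, so the densities are close in $L^1$.
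\end{proof}

Since all moments are bounded, (iv) allows us to replace $\tP$ by $\PP_{P/S}$, with error $o_\eta(1)$, in expectations of polynomially bounded functions. We do so without further comment.

\section{The Limiting Dynamics}

Put $\kappa=\sqrt{t_*}$, $\E_*=\E_{t_*}$, $\Lambda=\E_*v(\kappa g)$ and $G=\E_*g^2$. Equation \eqref{eq:tstar} says that $(1+t_*)\Lambda=1+t_*G$. Therefore $v(0)<\Lambda<1$ and $G<\Lambda$, and
\begin{equation}\label{eq:id}
\E_*M(\kappa g,1)^2=t_*\Lambda,\qquad 1+Gu^2=\Lambda(1+u^2)+(\Lambda-G)(\kappa^2-u^2).
\end{equation}
Define
\[
A(\alpha,\beta)=\frac{\E_*[M(\alpha g,\beta)M(\kappa g,1)]}{\kappa\Lambda}.
\]
This function is convex, homogeneous and positive away from the origin, and $A(\kappa,1)=\kappa$. Differentiating and dropping the terms that are odd in $g$ gives
\begin{equation}\label{eq:Aprime}
\partial_\alpha A(\pm\kappa,1)=\frac{\E_*[\kappa g^2\pm g\,\psi\psi'(\kappa g)]}{2\kappa\Lambda},
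\qquad 0<\partial_\alpha A(-\kappa,1)<\partial_\alpha A(\kappa,1)<\frac G\Lambda ,
\end{equation}
where the inequalities follow from Lemma~\ref{lem:v}.

For $j\ge1$, let $h_j$ be $2/\Lambda$ times the $\E_*$-mean of the squared $j$th Hermite coefficient of $\xi\mapsto\Relu(\kappa g+\xi)$. Then $\sum_jh_j=1$ and $h_1=2\E_*\Phi(\kappa g)^2/\Lambda<1$.

Call a fixed point \emph{attracting} if it is stable and every orbit converges to it. We use the following consequence of compactness. If a sequence stays in a compact set and follows a continuous map up to small enough errors, then after a bounded number of steps it stays in any prescribed neighborhood of the attracting fixed point. If it starts close enough, it stays there from the start.

\begin{lemma}\label{lem:maps}
Equation \eqref{eq:tstar} has a unique solution, and $t_*<3$. The following maps have the indicated attracting fixed points.
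\begin{enumerate}
\item[(a)] $f(t)=\E_t[1+tg^2]/\E_tv(\sqrt tg)-1$ on $[0,\infty)$, with fixed point $t_*$.
\item[(b)] $\alpha\mapsto\sqrt\Lambda\,A(\alpha,\beta)/\sqrt{G\alpha^2+\beta^2}$ on $[-1,1]$, where $\beta=\sqrt{1-\alpha^2}$, with fixed point $\sqrt{\rho_*}$.
\item[(c)] $\varrho\mapsto\sum_jh_j\varrho^j$ on $[0,1)$, with fixed point $0$.
\item[(d)] $u\mapsto u\sqrt{\Lambda/\E_*v(ug)}$ on $(0,\infty)$, with fixed point $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:tstar} equals
\[
\frac{1+t}{1+f(t)}=\E\Big[\frac{1+t}{1+tg^2}\Big]\cdot\E_tv(\sqrt tg).
\]
The first factor is a strictly convex function of $t/(1+t)$ with zero derivative at $0$, so it increases. The second increases because $\sqrt t|g|$ has density proportional to $e^{-u^2/2t}/(1+u^2)$ under $\PP_t$. The product is $v(0)<1$ at $t=0$. At $t=3$ it exceeds $1$, since $\E(1+3g^2)^{-1}=\Phi(-3^{-1/2})/(\sqrt3\,\varphi(3^{-1/2}))>0.4$. This proves the first assertion.

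By Lemma~\ref{lem:v}, the maps (a) and (d) are increasing. Each lies above the diagonal to the left of its fixed point and below it to the right. The map (c) lies strictly below the diagonal on $(0,1)$.

For (b), we have $\alpha>0$ after one step. Use the coordinate $u=\alpha/\beta$, and let $\hat u$ be its image. By the Cauchy--Schwarz inequality,
\[
1+\hat u^2\le(1+Gu^2)/\E_*v(ug).
\]
For $u>\kappa$, this and \eqref{eq:id} give $\hat u<u$. Also, $\hat u<\infty$ when $\beta=0$. For $u<\kappa$, Lemma~\ref{lem:v} gives $\Lambda-\E_*v(ug)\le G(\kappa^2-u^2)/4$. Since $t_*<3$, it follows that $(1+t_*)\E_*v(ug)\ge1+Gu^2$, and so $\hat u\le\kappa$.

It remains to show that $\hat u>u$ for $0<u<\kappa$. Let $k=1-G/\Lambda$. Convexity and \eqref{eq:Aprime} give $A(u,1)\ge u+k(\kappa-u)$. Since $2+u^2>\kappa u$,
\[
\frac{A(u,1)^2}{u^2}\ge1+\frac{2k(\kappa-u)}u>1+\frac{k(\kappa^2-u^2)}{1+u^2}=\frac{1+Gu^2}{\Lambda(1+u^2)} ,
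\]
which is the required inequality.
\end{proof}

\begin{definition}
A layer is \emph{$\eta$-good with axis $e$}, a unit vector of $H_0$, if $\mu[|p-\kappa\sigma e|^2]\le\eta^2S$.
\end{definition}

At such a layer, $\tP$ is within $o_\eta(1)$ of $\PP_{t_*}$. Since $\mu[p]=0$, we also have $|\bar Y|\le\mu[|X|]=O(\eta\sqrt S)$. Let $e'$ be the unit vector in the direction of $M(\kappa g,1)$. Then $\Psi(\kappa e,1)=\sqrt\Lambda(\kappa e',1)+o_\eta(1)$. By Lemma~\ref{lem:step}(i), the next layer is $o_\eta(1)$-good with axis $e'$. Any axis for which it is $\eta$-good is within $o_\eta(1)$ of $e'$, and may replace $e'$ in what follows.

\begin{lemma}\label{lem:lin}
Consider an $\eta$-good layer and two points within $\eta$ of $(\pm\kappa e,1)$, with the same sign. Write their difference as $\Delta=(\Delta_1e+\Delta_\perp,\Delta_2)$, where $\Delta_\perp\perp e$. Decompose the difference of their images under $\Lambda^{-1/2}\Psi$ in the same way along $e'$. Then
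\begin{align*}
(\Delta_1',\Delta_2')&=J_\pm(\Delta_1,\Delta_2)+o_\eta(1)|\Delta|,\\
|\Delta_\perp'|&\le\sqrt{h_1}\,|\Delta_\perp|+C(|\Delta_1|+|\Delta_2|)+o_\eta(1)|\Delta| .
\end{align*}
Here $J_\pm$ are fixed $2\times2$ matrices. The matrix $J_+$ fixes $(\kappa,1)$, and its other eigenvalue has modulus less than $1$. The spectral radius of $J_-$ is less than $1$.
\end{lemma}

\begin{proof}
Let $U,\tilde U$ be the variables $\sqrt2\,\Relu(\ip wp+\sigma\xi)$ of the two points, and put $\zeta=\Delta_1g+\ip w{\Delta_\perp}+\Delta_2\xi$. Outside an event of probability $o_\eta(1)$,
\[
U-\tilde U=\sqrt2\,\mathbf 1\{\pm\kappa g+\xi>0\}\,\zeta .
\]
Both sides are always bounded by $\sqrt2|\zeta|$, so they differ by $o_\eta(1)|\Delta|$ in $L^2$.

The first components of the images under $\Psi$ differ by $\E_\xi(U-\tilde U)$. The second components differ by $\ip{U-\tilde U}{U^\circ+\tilde U^\circ}/(|U^\circ|+|\tilde U^\circ|)$, where $U^\circ=U-\E_\xi U$. Within the stated error, we may replace $U^\circ,\tilde U^\circ$ by their value at the base point, and $\tP$ by $\PP_{t_*}$. Then $\ip w{\Delta_\perp}$ is independent of $(g,\xi)$. It contributes only to $\Delta_\perp'$, a vector of norm $\sqrt{h_1}|\Delta_\perp|$. This proves the estimates, with $J_\pm$ the Jacobian at $(\pm\kappa,1)$ of
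\[
(\alpha,\sigma)\mapsto\Big(A(\alpha,\sigma),\ \sigma\sqrt{\E_*v(\alpha g/\sigma)/\Lambda}\Big).
\]

By homogeneity, $J_+$ fixes $(\kappa,1)$. Its entries are positive by \eqref{eq:Aprime}, Lemma~\ref{lem:v} and the formula $\partial_\sigma M=\sqrt2\varphi(a/\sigma)$. Since $v$ and $\varphi$ are even, the entries of $J_-$ have the same absolute values, except for the upper left one. That entry is strictly smaller, by \eqref{eq:Aprime}. The Perron--Frobenius theorem gives both spectral claims.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $T=d^{1/3}$. The \emph{bulk} consists of the inputs with $\big||x|/\sqrt d-1\big|\le d^{-2/5}$, and $\cO$ is its complement. Call a quantity \emph{negligible} if it is at most $Ce^{-cd^{1/5}}$. The mass $\mu(\cO)$ is negligible. The subscript $b$ refers to the shell $|x|=\sqrt d$. Define
\[
D=\sup_{\text{bulk}}\frac{|p-p_b|+|\sigma-\sigma_b|}{\sigma_b},\qquad m_k=\frac{\mu[|X|^k;\cO]}{\sigma_b^k}\quad(k=1,2).
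\]
Then $m_1^2\le\mu(\cO)m_2$. Since $\mu[p]=0$,
\begin{equation}\label{eq:center}
(1-\mu(\cO))\,p_b=-\mu[p;\cO]+O(D\sigma_b),\qquad q_b\le D+2m_1 .
\end{equation}

\subsection{Two preliminary estimates}

\begin{lemma}\label{lem:bulk}
There is $c_0>0$ with the following property. Suppose that $L\le K_1T$, that $m_1\le c_0$ at all layers $l<L$, and that $\sum_{l<L}m_1\le K_1$. Then $D=O_{K_1}(d^{-2/5})$ at all layers $l\le L$.
\end{lemma}

\begin{proof}
Let $D_\sigma=\sup|\log(\sigma/\sigma_b)|$ and $D_p=\sup|p-p_b|/\sigma_b$ over the bulk, and let $\chi=D+q_b$. We have $|v'(u)|\le|u|$ and $\nabla M(a,\sigma)=(2^{-1/2},\pi^{-1/2})+O(|a|/\sigma)$. Also $(2v(0))^{-1/2}<0.86$. So, while $\chi$ is small, Lemma~\ref{lem:step}(i) gives
\[
D_\sigma'\le D_\sigma+C\chi D+C/d,\qquad D_p'\le0.9D_p+CD_\sigma+C/\sqrt d .
\]
Let $D^*$ be $d^{-2/5}$ plus the running maximum of $D_\sigma$. The second inequality gives $D\le CD^*$. The first then gives $D^*\le C(d^{-2/5}+L/d)\exp(C\sum\chi)$. As long as $D\le d^{-3/8}$, \eqref{eq:center} shows that $\chi$ is small and $\sum\chi\le2K_1+o(1)$. The lemma follows by induction.
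\end{proof}

We decrease $c_0$ if necessary, so that $v(0)+9c_0^2<\Lambda$ and $2c_0<\kappa$.

\begin{lemma}\label{lem:floor}
Suppose that $P\le K_0S$, $D\le1/2$ and $m_1\le4$ at all layers so far. Then $|X'|/\sigma_b'\le C(1+|X|/\sigma_b)$, and
\[
\sigma\ge c\min(1,|x|/\sqrt d)\,\sigma_b .
\]
Moreover, shells with $|x|\ge\sqrt d$ satisfy $Q'\le(1+C/d)Q+C$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, \eqref{eq:center} and Lemma~\ref{lem:step}(ii), $c\sigma_b\le|\bar Y|\le C\sigma_b$. This gives the first claim, and shows that $|X|\ge c\sigma_b$ from layer $1$ on. Since $q_b\le C$, we have $\sigma_b'\le(1-c)\sigma_b$. If $\sigma/\sigma_b$ is small, then $Q$ is large, so $\sigma/\sigma_b$ increases by Lemma~\ref{lem:step}(iii). In any case this ratio changes by a bounded factor. This proves the second claim. For the third, use $Q'\le(|X|+C\sigma_b)/\sigma'$ and Lemma~\ref{lem:step}(iii).
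\end{proof}

\subsection{The long inputs escape}\label{ss:escape}

Let $l_1$ be the first layer with $m_2>1/d$, or $\lceil(\tau_*+1)T\rceil$ if that is smaller. Before $l_1$, the quantity $m_1$ is negligible. Lemma~\ref{lem:bulk} and \eqref{eq:center} give
\begin{equation}\label{eq:white}
D+q_b=O(d^{-2/5}),\qquad \|\Gamma\|\le P+S/d=O(d^{-4/5}S),\qquad S\asymp\sigma_b^2 .
\end{equation}
Using \eqref{eq:mix}, realize $w$ as $(I+2s\Gamma)^{-1/2}w^\circ$ with $w^\circ$ standard. By \eqref{eq:tight},
\begin{equation}\label{eq:plain}
Y=\sqrt2\,\Relu(\ip{w^\circ}X)+O(d^{-4/5}|X|)\quad\text{in }L^2 .
\end{equation}

\paragraph{Lengths.}
Let $\bar m=\mu[|X|]$ and $\ell=|X|/\bar m$. To compute $\ip Y{\bar Y}$, use \eqref{eq:plain} and the expansion $\Rh(\rho)=1/\pi+\rho/2+O(\rho^2)$. The linear term vanishes because $\mu[X]=0$. For the quadratic term, note that for fixed $x$,
\[
\int|X(y)|\,\rho(x,y)^2\,\mu(dy)\le C\|\Gamma\|/\sigma_b+m_1\sigma_b=O(d^{-4/5}\bar m).
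\]
Hence $|X'|^2/\bar m^2=\ell^2-2\ell/\pi+1/\pi+O(d^{-4/5}(1+\ell^2))$. The main term is $v(0)J(\ell)^2$, with $J$ as in \eqref{eq:J}. On the bulk $J(\ell)=\ell+O(d^{-4/5})$, so $\bar m'=\sqrt{v(0)}\,\bar m(1+O(d^{-4/5}))$. Therefore
\[
\ell'=J(\ell)\,\big(1+O(d^{-4/5})\big).
\]

Put $b_0=2(\pi-1)$ and $\gamma=\pi/(\pi-1)$. Write the initial length as $\ell=1+a/T$, and first let $a$ range over a compact subset of $(0,\infty)$. We have $J(1+u)=1+u+u^2/b_0+O(u^3)$ and $d^{-4/5}T^2\to0$. So $1/(\ell-1)$ decreases by $1/b_0+O(\ell-1)+o(1)$ per layer, and $\ell$ passes $2$ at layer $(b_0/a+o(1))T$. It then grows geometrically, and $J(\ell)^2/\ell^2\to\gamma$. Thus, for $l\le l_1$,
\begin{equation}\label{eq:growth}
\log\ell^2=(l-b_0T/a)_+\log\gamma+o(T).
\end{equation}

The other values of $a$ contribute negligibly to $m_2$. Indeed, $J\le1$ on $[0,1]$ and $J$ increases on $[1,\infty)$. So all inputs with $a$ below a small positive constant keep $\ell\le2$ up to $l_1$. For $a$ above a large constant, use $J(\ell)^2\le\gamma\ell^2$ and the Gaussian tail.

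By the formula for the $\chi$ density, $\mu(a\in I)=\exp(-T\inf_Ia^2+o(T))$ for fixed intervals $I\subset(0,\infty)$. By \eqref{eq:growth}, the inputs near $a$ therefore contribute to $m_2$ at layer $\tau T$ with exponential rate $(\tau-b_0/a)_+\log\gamma-a^2$. This rate first reaches zero at
\[
\tau=\min_{a>0}\Big(\frac{b_0}a+\frac{a^2}{\log\gamma}\Big)=\tau_* ,
\]
and the minimizer $a_*$ is unique. Hence $l_1=(\tau_*+o(1))T$. Together with \eqref{eq:white} and \eqref{eq:zz}, this proves item 1 of the theorem.

For a small fixed $\zeta>0$, define the \emph{window} $\cW=\{|a-a_*|\le\zeta\}$. We have also shown that $\mu(\cW)\ge e^{-CT}$, and that at layer $l_1$
\begin{equation}\label{eq:window}
m_2\asymp1/d,\qquad \mu[|X|^2;\cO\setminus\cW]/\sigma_b^2\ \text{is negligible},\qquad |X|\ge e^{cT}\sigma_b\ \text{on }\cW .
\end{equation}

\paragraph{Angles.}
Choose layers $l_\pm=(b_0/a_*\pm C\zeta)T$ such that, on $\cW$, we have $\ell\le2$ at $l_-$ and $\ell\ge d$ between $l_+$ and $l_1$. By Lemma~\ref{lem:floor}, $Q=O(1)$ at $l_-$, and $Q=O(\zeta T)$ at $l_+$. Take independent points of two shells of $\cW$, possibly equal. By \eqref{eq:zz}, with probability $1-O(1/d)$ their angle $\theta$ at layer $l_+$ is at least $c/(\zeta T)$.

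After $l_+$, \eqref{eq:plain} gives $\theta'=F(\theta)+O(d^{-4/5})$, where $\cos F(\theta)=\Rh(\cos\theta)$. The function $F$ is increasing, $F(\theta)<\theta$, and $1/F(\theta)=1/\theta+1/(3\pi)+O(\theta)$. Put $\theta_1=3\pi/(l_1-l_+)\asymp1/T$. At layer $l_1$, it follows that $\theta\le(1+o(1))\theta_1$ for all pairs, and that $\theta\ge(1-C\zeta)\theta_1$ with probability $1-O(1/d)$.

Let hats denote division by $|X|$. Averaging the squared distance between the normalized points gives
\[
|\hat p-\hat{\tilde p}|^2+\hat\sigma^2+\hat{\tilde\sigma}^2=(1+O(\zeta))\,\theta_1^2 .
\]
Taking equal shells shows that $2\hat\sigma^2=(1+O(\zeta))\theta_1^2$, and hence $|\hat p-\hat{\tilde p}|^2=O(\zeta\theta_1^2)$.

Now let $\zeta\to0$ slowly enough with $d$ that the estimates above remain valid. Denote the central shell of $\cW$ by the subscript $o$. At layer $l_1$ we have $Q_o\asymp T$, and there is a scalar $\lambda>0$ for each shell of $\cW$ such that
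\begin{equation}\label{eq:DW}
D_\cW:=\sup_{\cW}\frac{|(p,\sigma)/\lambda-(p_o,\sigma_o)|}{\sigma_o}=o(1).
\end{equation}
We keep these scalars fixed at later layers.

\subsection{The window takes over the variance}\label{ss:take}

Consider the layers $l_1\le l\le l_1+\log^2d$, for as long as $D_\cW\le1/3$. The following facts hold there by induction.

Lengths relative to $\sigma_b$ grow by at most $e^{C\log^2d}$. So $m_1$ and the contribution of $\cO\setminus\cW$ to $m_2$ stay negligible, and Lemma~\ref{lem:bulk} gives $D+q_b=O(d^{-2/5})$. On $\cW$ the ratio $|\bar Y|/\sigma$ stays negligible. Lemma~\ref{lem:step}(iv), with $e=p_o/|p_o|$, gives $P\le K_0S$. Finally, Lemma~\ref{lem:step}(i),(iii) give
\begin{equation}\label{eq:DWrec}
D_\cW'\le(1+C/Q_o)D_\cW+C/\sqrt d .
\end{equation}

Put $U=\mu[\sigma^2;\cW]/\sigma_b^2$ and $V=\mu[|X|^2;\cW]/\sigma_b^2\asymp Q_o^2U$. By Lemma~\ref{lem:step}(ii), $q\ge1/2$ on $\cW$. Hence $U'\ge(1+c)U$. Initially $U\asymp d^{-5/3}$, so the first layer $l_2$ with $U\ge1$ is $l_1+O(\log d)$, provided that $D_\cW$ stays small.

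To see that it does, we bound $\sum_{l_1\le l<l_2}1/Q_o$. We have $\|\Gamma\|/S\le CV+O(d^{-4/5})$ and $1/v(0)>1.46$. By Lemma~\ref{lem:step}(iii), there is $c_1>0$ such that $V'\ge1.4V$ when $V\le c_1$, while $V'\ge cV$ always. Until $V$ first exceeds $c_1$, we have $Q_o'/Q_o\ge1-CV-O(d^{-4/5})$, and so $Q_o\ge cT$. From then on $V\ge c$, and so $1/Q_o\le C\sqrt U$. As $U$ grows geometrically, the sum is bounded. By \eqref{eq:DW} and \eqref{eq:DWrec}, $D_\cW=o(1)$ up to $l_2$, and for any fixed number of further layers.

In these further layers, $t=q_o^2$ is bounded because $P\le K_0S$ and $U\ge1$. Moreover, $P/S=tU/(1+U)+o(1)$. Lemma~\ref{lem:step}(i),(iv) give
\[
t'=f(t)+O(1/U)+o(1).
\]
Apply Lemma~\ref{lem:maps}(a), and let the number of further layers tend to infinity slowly. We obtain a layer $l_3=l_1+O(\log d)$ that is $o(1)$-good, with $D_\cW=o(1)$ and $q_o=\kappa+o(1)$. The value $A_d$ of $m_2$ at this layer tends to infinity, and $A_d\le d^C$.

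\subsection{The long inputs stay aligned}

Fix a small absolute constant $\eta_0\le c_0$. Call a layer \emph{regular} if it is $\eta_0$-good and
\[
D\le\eta_0,\qquad m_1\le4,\qquad m_2\ge A_d .
\]
Let $L_*\le\infty$ be the first layer after $l_3$ that is not regular. We work with $l_3\le l<L_*$, and we will show that $L_*=\infty$.

Put $\Theta=(2+\sqrt d/|x|)^{d^{1/10}}$. For $l<l_3+d^{1/20}$, call the shells of $\cW$ \emph{dominant}. For later $l$, call a shell dominant if $|X|\ge\Theta\sigma_b$. The remaining shells of $\cO$ contribute negligibly to $m_1$ and $m_2$, both at layer $l$ and at layer $l+1$. In the first period this follows from \eqref{eq:window} and Lemma~\ref{lem:floor}. In the second it follows from $\mu[\Theta^4]\le C^{d^{1/10}}$ and the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:align}
For $l_3\le l<L_*$ there is a unit vector $e$ such that every dominant shell has $p/\sigma=\kappa e+o(1)$. The layer is $o(1)$-good with this axis.
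\end{lemma}

\begin{proof}
Consider a dominant shell in the second period. Let $[l',l]\subset[l_3,l]$ be the maximal interval on which it has $|X|\ge d\sigma_b$. We claim that
\begin{equation}\label{eq:long}
Q\le d^C(2+\sqrt d/|x|)\ \text{ at layer }l',\qquad l-l'\ge c\,d^{1/20}\log(2+\sqrt d/|x|).
\end{equation}
If $l'>l_3$, then $|X|\le Cd\sigma_b$ at $l'$. If $l'=l_3$ and $|x|\le\sqrt d$, then $|X|\le d^C\sigma_b$ at $l'$, because $\ell\le2$ at $l_1$. In both cases \eqref{eq:long} follows from the first two claims of Lemma~\ref{lem:floor}. If $l'=l_3$ and $|x|>\sqrt d$, use its third claim and $l-l_3\ge d^{1/20}$.

On $[l',l]$, subtracting $\bar Y$ changes the representation of the shell by a relative $O(1/d)$. At each layer let $e$ be an axis for which it is $\eta_0$-good. We proceed in four steps.

\emph{Direction.} The cosine $\ip Xe/|X|$ follows map (b) of Lemma~\ref{lem:maps} with error $o_{\eta_0}(1)$. After a bounded number of layers it therefore stays near $\sqrt{\rho_*}$. Then $|X'|^2/|X|^2$ is near $\Lambda<1$.

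\emph{Size of the individual part.} By Lemma~\ref{lem:step}(iii), $Q$ now decreases geometrically while it exceeds an absolute constant. By \eqref{eq:long}, it is bounded by an absolute constant on the last three quarters of the interval.

\emph{Shared part orthogonal to $e$.} Put $\beta^2=|X|^2-\ip Xe^2$ and $\varrho=1-\sigma^2/\beta^2\le1-Q^{-2}$. When $\ip Xe=\kappa\beta$ and $\tP=\PP_{t_*}$, the Hermite expansion gives
\[
\sigma^2\,\tE\,v(\ip wp/\sigma)=\Lambda\beta^2\Big(1-\sum_jh_j\varrho^j\Big).
\]
Also $\beta'^2/\beta^2$ is near $\Lambda$. Thus $\varrho$ follows map (c) with a small error, inside a fixed compact subset of $[0,1)$. Consequently, on the second half of the interval, $p/\sigma$ is as close to $\kappa e$ as we wish, provided that $\eta_0$ is small enough.

\emph{Two shells.} For two such shells, apply Lemma~\ref{lem:lin} with the sign $+$ to $(p/\sigma,1)$ and $(\tilde p/\tilde\sigma,1)$. After normalizing again by the second coordinate, their difference is
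\[
(\Delta_1'-\kappa\Delta_2')e'+\Delta_\perp'+o_{\eta_0}(1)|\Delta|+O(d^{-1/2}).
\]
The vector $(1,-\kappa)$ is a left eigenvector of $J_+$ for its smaller eigenvalue. So, for a small constant $c_2$, the norm $|\Delta_1|+c_2|\Delta_\perp|$ contracts by a fixed factor at each layer, up to an error $O(d^{-1/2})$. Hence all dominant shells have the same $p/\sigma$ up to $o(1)$ at layer $l$.

In the first period, the dominant shells start within $o(1)$ of $p/\sigma=\kappa e$ and keep $|X|\ge d\sigma_b$. The same four steps keep them near $\kappa e$ and within $o(1)$ of each other.

Since $m_2\ge A_d\to\infty$ and $q_b\le C$, the dominant shells carry a fraction $1-o(1)$ of the variance, and $|\bar Y|^2=o(S)$. By Lemma~\ref{lem:step}(i),(iv), the ratio $t=P/S$ satisfies $t'=f(t)+o(1)$. It starts at $t_*+o(1)$, so it stays there by Lemma~\ref{lem:maps}(a).
\end{proof}

\subsection{The bulk follows}

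By Lemma~\ref{lem:align}, each layer multiplies the lengths of the dominant shells by $\sqrt\Lambda+o(1)$. Put $u=\sqrt{\rho_*}\,m_1$. Then \eqref{eq:center} and Lemma~\ref{lem:step}(i) give
\begin{equation}\label{eq:u}
\frac{p_b}{\sigma_b}=-ue+O(D)+o(1),\qquad
u'=u\Big(\sqrt{\frac{\Lambda}{\E_*v(ug)}}+O(D)+o(1)\Big)+\text{negligible}.
\end{equation}

Two of the regularity conditions cannot fail at $L_*$. An $o(1)$-good layer is followed by an $o(1)$-good layer. As for $m_2$: if $m_1\le c_0$, then $q_b\le3c_0$, and $m_2$ increases by the choice of $c_0$. If $m_1>c_0$, then $m_2'\ge c\,m_2\ge c/\mu(\cO)\ge A_d$. It remains to control $D$ and $m_1$.

Let $l_4$ be the first layer with $m_1>c_0$, or $L_*$ if that is smaller. Between $l_3$ and $l_4$, the shells of $\cW$ remain dominant, and their lengths relative to $\sigma_b$ grow by a factor $1+c$ per layer. Since $\mu(\cW)\ge e^{-CT}$, we get $l_4\le CT$. Also $m_1'\ge(1+c)m_1$ up to a negligible error, so $\sum_{l<l_4}m_1\le C$. Lemma~\ref{lem:bulk} gives $D=O(d^{-2/5})$ up to $l_4$. At that layer $m_1\le2c_0$. Hence $l_4<L_*$, and $c\le u<\kappa$ at $l_4$.

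By Lemma~\ref{lem:step}(i), $D'\le CD+O(d^{-1/2})$. So $D=o(1)$ for any fixed number of further layers. In these layers, \eqref{eq:u} and Lemma~\ref{lem:maps}(d) bring $u$ as close to $\kappa$ as we wish, with $u\le\kappa+o(1)$ throughout.

Now Lemma~\ref{lem:lin} applies, with the sign $-$, to the points $(p,\sigma)/\sigma_b$ of the bulk. The mean $\bar Y$ cancels in their differences, and $\sigma_b'/\sigma_b$ is near $\sqrt\Lambda$. Choose a norm on $\RR^2$ in which $J_-$ is a contraction, and add a small multiple of $|\Delta_\perp|$. In this norm the spread of the bulk contracts by a fixed factor at each layer, up to an error $O(d^{-1/2})$. Thus $D$ stays $o(1)$ while $u$ is near $\kappa$. By \eqref{eq:u}, $u$ stays near $\kappa$ while $D=o(1)$.

By induction, both statements hold up to and including $L_*$. Since $\kappa/\sqrt{\rho_*}=\sqrt{1+t_*}<2$, no regularity condition ever fails, and $L_*=\infty$. For a large absolute $K$, Lemma~\ref{lem:maps}(d) gives $u=\kappa+o(1)$ at all layers $l\ge KT$.

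Every layer after $l_3=(\tau_*+o(1))T$ is $o(1)$-good and has $m_2\ge A_d$ and $q_b\le C$. This proves item 2, with the set $\cO$. For $l\ge KT$, every bulk shell has $(p,\sigma)/\sigma_b=(-\kappa e,1)+o(1)$. By \eqref{eq:zz}, with probability $1-o(1)$ two independent inputs have similarity $\kappa^2/(1+\kappa^2)+o(1)$. This proves item 3.

After the division by $\nu$, inner products are proportional to $\tE\ip w{X(x)}\ip w{X(y)}$. The similarity is then $t_*G/(1+t_*G)+o(1)$, which is the value in Remark~\ref{rem:after}. \qed

\section{Proof of Lemma \ref{lem:batch}}

Here we represent the next layer in $L^2(\PP)$, by centering $\Relu(\ip wX/\nu)$. Let $\|\cdot\|_B$ be the $L^2$ norm of the empirical measure. We show by induction that the batch representation $X^B$ and the population representation $X$ can be placed in one Hilbert space, with $\|X^B-X\|_B\to0$ in probability. At layer $0$ this is the law of large numbers.

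Use the same $w$ for both, and put $h=\ip wX$ and $h^B=\ip w{X^B}$. Then
\[
\Big\|\frac{h^B}{\|h^B\|_B}-\frac h\nu\Big\|_B\le\min\Big\{2,\frac{2\|h^B-h\|_B}{\|h\|_B}\Big\}+\Big|\frac{\|h\|_B^2}{\nu^2}-1\Big|^{1/2}.
\]
The first term is bounded and tends to zero in probability. Since $\mu[h^2/\nu^2]=1$, the square of the second term tends to zero in mean, by the law of large numbers and dominated convergence in $w$. The ReLU is $1$-Lipschitz, and the empirical mean of the population features converges to their mean. This completes the induction. Since $X\ne0$ almost everywhere, the similarities converge as claimed. \qed

\section{Proof of Theorem \ref{thm:finite}}

The initial covariance is invariant under all permutations of the bright pixels and of the other pixels. BN and the ReLU preserve this invariance, and $\cA$ fixes every such covariance. So the recursion is that of an FNN whose batch is the set of pixels. Appendix~\ref{app:one} applies with two shells and with $mn^2-1$ in the role of $d$.

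Let $\varepsilon=m/B$. Write $(p,\sigma)$ for the bright shell and $(p_b,\sigma_b)$ for the other, and put $\lambda=\sigma/\sigma_b$. In this proof $o(1)$ refers to $M_0\to\infty$, and constants may depend on $\delta$.

Since $\varepsilon p+(1-\varepsilon)p_b=0$, Lemma~\ref{lem:step}(iv) applies at every layer with $\eta=0$. Thus $P\le K_0S$ always, and
\[
q_b^2\le2\varepsilon P/\sigma_b^2\le C(\varepsilon+\varepsilon^2\lambda^2).
\]
In particular $|p_b|=o(\sigma)$ when $\lambda\ge1$. By Lemma~\ref{lem:step}(i) and the convexity of $M$,
\[
\frac{|p'|}{1-\varepsilon}=|p'-p_b'|\ge\tE[p'-p_b']\ge\frac{\sigma-\sigma_b}{\sqrt\pi}-C|p_b|-o(\sigma).
\]
So $\lambda\ge1+\delta/2$ implies $q'\ge c$. Initially $\lambda=1+\delta+o(1)$, and the first step lowers it by at most $o(1)$. By Lemma~\ref{lem:step}(i),(iii), it then grows by a factor $1+c$ whenever $\varepsilon\lambda$ is below a small constant. It always changes by a bounded factor. Hence $\varepsilon\lambda\ge c$ at all sufficiently deep layers.

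At these layers $\sigma_b^2=O(\varepsilon^2\sigma^2)$ and $|p_b|^2\le2\varepsilon P$. So the bright shell carries a fraction $1-o(1)$ of the variance, $q$ is bounded, and $|\bar Y|=o(\sigma)$. It follows that $q'^2=f(q^2)+o(1)$. By Lemma~\ref{lem:maps}(a), eventually $q=\kappa+o(1)$. Then $|p_b'|/|p_b|=|p'|/|p|=\sqrt\Lambda+o(1)$, and
\[
q_b'=q_b\Big(\sqrt{\Lambda/\E_*v(q_bg)}+o(1)\Big).
\]
Here $q_b\asymp\varepsilon\lambda\ge c$, and $q_b$ decreases geometrically while it is large. By Lemma~\ref{lem:maps}(d), eventually $q_b=\kappa+o(1)$.

Two distinct pixels of the second shell have inner product $|p_b|^2-o(\sigma_b^2)$. Their similarity, which is also the similarity of two such images, is therefore $\rho_*+o(1)$. \qed

\section{Proof of Theorem \ref{thm:zero}}

Let $F=(\pi\Rh-1)/(\pi-1)$. This function is increasing and strictly convex, with $F(0)=0$, $F(1)=1$ and $F(-1)>-1/2$. Its Taylor coefficients are non-negative. The recursion reads
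\begin{equation}\label{eq:zs}
\Sigma'(i,j)=\cA[s_is_jF(\rho_{ij})]+\frac{\cA[s_is_j]-(\cA s)_i(\cA s)_j}{\pi-1}.
\end{equation}
The second term is a covariance over the offsets, so it is positive semidefinite.

On one image, the variances satisfy $s'^2=\cA s^2+e$ with $e\ge0$. Their maximum does not increase. Indeed, if $s\le1$ and $a=\cA s$, then $s'^2\le(\pi a-a^2)/(\pi-1)\le1$. The mean of $s^2$ is thus non-decreasing and bounded, so $e$ is summable over the layers. The operator $\cA$ describes an irreducible aperiodic random walk on the torus. Hence $s^2$ converges to a positive constant on the image. The recursion is homogeneous in each image separately, so we may assume that this constant is $1$ for both $x$ and $y$. The correlations $\rho(u)$ of their corresponding pixels then satisfy
\begin{equation}\label{eq:zs2}
\rho'=\cA F(\rho)+o(1)\qquad(l\to\infty).
\end{equation}

Let $\mathcal D=\sum_u\big[(s_u-\tilde s_u)^2+2s_u\tilde s_u(1-\rho(u))\big]$ be the squared distance between the two images. It is initially positive. By \eqref{eq:zs}, $\mathcal D'$ is at least the same sum with $F(\rho)$ in place of $\rho$. Since $F(\rho)\le\max(\rho,0)$, we always have $\mathcal D'\ge\mathcal D/2$. At deep layers, either all $\rho(u)\ge0$ and $\mathcal D'\ge\mathcal D$, or else $\mathcal D'\ge1$. So $\mathcal D$ stays bounded away from zero.

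Therefore, at every deep layer, $1-\rho(u)$ is bounded away from zero at some pixel. We have $1-F(\rho)\ge(1-\rho)/2$, and $\cA^n$ has positive entries. By \eqref{eq:zs2}, $1-\rho(u)$ is eventually bounded away from zero at every pixel. Also, eventually $\rho(u)>-1/2$. Hence $\bar\rho:=\limsup_l\max_u|\rho(u)|<1$. Since $|F(\rho)|\le F(|\rho|)$, \eqref{eq:zs2} gives $\bar\rho\le F(\bar\rho)$, and so $\bar\rho=0$. \qed

\end{document}
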